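# When Does Efficient PSRO Terminate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient PSRO (EPSRO) grows its policy sets by solving unrestricted-restricted (URR) games. The policies it adds are mixed, so the counting argument that makes double oracle finite does not apply, and only approximate convergence has been known. We ask when EPSRO, with exact URR solutions, reaches an exact Nash equilibrium of a finite zero-sum game. Call a policy *essential* if it uses only actions that occur in equilibria. When responses are unique, we prove that there is exactly one obstruction: the players' first essential policies appear in the same epoch and draw, and neither is optimal. This happens in rock-paper-scissors. If the players instead update alternately and break ties lexicographically, the algorithm terminates in every finite zero-sum game from every initial policy. Finally, we construct games with $18L+2$ actions and bounded integer payoffs in which parallel EPSRO, with a fixed lexicographic rule, terminates only after a tower of $L$ exponentials.

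## 1 Introduction

Policy Space Response Oracles (PSRO) [2] and its tabular form, double oracle [3], solve a game by repeatedly adding best responses to restricted policy sets. With exact pure best responses they terminate, because a finite game eventually runs out of actions to add.

EPSRO, introduced by Zhou et al. [1], changes what is added. Each player solves a URR game, in which it may play anything while the opponent is confined to its policy set. The player then adds its equilibrium strategy from that game. The same step defines the earlier Range of Skill algorithm [4]. This strategy is usually mixed, so there are infinitely many candidates even in a $3\times3$ game. Existing analyses bound the time to accuracy $\epsilon$ by quantities that diverge as $\epsilon\to0$ [4, 5]. McAleer et al. [6] list the lack of an exact guarantee as a drawback of the approach.

We ask **which runs reach an exact equilibrium, and how long they can take**. Our main observation is that an endless run must keep relying on some fixed old policy of each player. These two policies must appear in the same epoch and must draw. Failure to terminate therefore comes from updating the players simultaneously.

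We prove three results. Theorem 3.2 identifies the obstruction, which we call deadlock, and shows that it can be recognized at a finite epoch. Theorem 3.4 shows that alternating updates with lexicographic tie-breaking terminate in every finite game, with no nondegeneracy assumption. Theorem 3.6 shows that terminating parallel runs can be longer than any fixed number of iterated exponentials in the size of the game. To our knowledge, these are the first exact termination guarantee and the first non-elementary lower bound for URR-based methods.

## 2 Preliminaries

**Two-player Zero-sum Games.** A game is a matrix $U\in\mathbb R^{m\times n}$. A *policy* is a mixed strategy. The row player maximizes $u(x,y)=x^\top Uy$ and the column player minimizes it. Subtracting a constant changes no run, so we assume that the value is $0$. A policy is *optimal* if it guarantees this value. Two policies *draw* if $u(x,y)=0$.

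**Essential Policies.** By strict complementarity [10], there are optimal policies $x^*,y^*$ with

$$x_i^*>0\iff (Uy^*)_i=0,\qquad y_j^*>0\iff (U^\top x^*)_j=0 .$$

Their supports consist of exactly the actions used in some equilibrium. A policy is *essential* if its support lies in that of $x^*$, or of $y^*$ for the column player. We use two facts, along with their mirror images.

- **(E1)** If $y$ is essential, then $u(x^*,y)=0$. Otherwise $u(x^*,y)>0$.
- **(E2)** An optimal $y$ is essential and draws with every essential $x$.

The first is immediate. For the second, $Uy\le0$ and $u(x^*,y)\ge0$ force $Uy$ to vanish on the support of $x^*$.

**EPSRO with Exact URR Solutions.** We study Algorithm 2 of [1] with exact solutions and at most one initial policy per player. Let $I$ and $J$ be the epochs in which the row and column players receive a policy. The *parallel* schedule of [1] has $I=J=\{0,1,2,\dots\}$. The *alternating* schedule has $J=\{0,2,4,\dots\}$ and $I=\{1,3,5,\dots\}$.

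The policy sets after epoch $t$ are $X_t=\{x_s:s\in I,\ s\le t\}$ and $Y_t=\{y_s:s\in J,\ s\le t\}$. The values of the two URR games are

$$\alpha_t=\max_x\min_{y\in Y_t}u(x,y),\qquad \beta_t=\max_y\min_{x\in X_t}\bigl(-u(x,y)\bigr).$$

Both sequences are nonnegative and nonincreasing. We put $\beta_0=\infty$ when $X_0$ is empty.

> **Algorithm 1: Exact EPSRO**
>
> **Input:** a schedule $(I,J)$ and the policies of epoch $0$.
>
> For $t=1,2,\dots$:
> 1. If $t\in I$, add a policy $x_t$ that attains $\alpha_{t-1}$.
> 2. If $t\in J$, add a policy $y_t$ that attains $\beta_{t-1}$.

By construction, whenever $s<t$ and the policies exist,

$$u(x_t,y_s)\ge\alpha_{t-1},\qquad u(x_s,y_t)\le-\beta_{t-1}.\tag{1}$$

A column *meta-strategy* at epoch $t$ is a distribution $\sigma$ on $\{s\in J:s\le t\}$ with $\max_xu(x,\sigma)=\alpha_t$. Here we identify $\sigma$ with the policy $\sum_s\sigma(s)y_s$. Row meta-strategies are defined likewise. The NashConv of the pair, the sum of their exploitabilities, is $\alpha_t+\beta_t$.

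A player is *solved* once its meta-strategy is optimal. For the column player this means $\alpha_t=0$, and for the row player it means $\beta_t=0$. The run *terminates* when both are solved.

**Tie-breaking.** A run has *unique responses* if every maximizer in Algorithm 1 is unique until termination. A run is *lexicographic* if each player has a fixed finite list of linear functions $c_1,c_2,\dots$ that separates its policies, and chooses among maximizers by maximizing $c_1$, then $c_2$, and so on. The list of coordinates is one example.

## 3 Termination of EPSRO

We identify the obstruction in Section 3.1, remove it in Section 3.2, and study the length of terminating runs in Section 3.3.

### 3.1 Characterizing Deadlock

Inequality (1) fixes the sign of every payoff between the two policy sets, except between policies of the same epoch. One of these remaining payoffs decides the outcome of the run.

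**Definition 3.1.** A run has a *critical draw* at epoch $a\in I\cap J$ if $x_a$ and $y_a$ are essential, no earlier policy of either player is essential, and $u(x_a,y_a)=0$. The run is *deadlocked* if, in addition, neither $x_a$ nor $y_a$ is optimal.

**Theorem 3.2 (Deadlock Is the Only Obstruction).** *Consider any finite zero-sum game, either schedule, and arbitrary tie-breaking.*

1. *If the run is deadlocked, neither player is ever solved.*
2. *Otherwise, at least one player is solved after finitely many epochs.*

*A run with unique responses terminates if and only if it is not deadlocked.* (See Appendix A.2.)

The second part rests on the following idea. An old response with the same support as the current response is still a best response to the current meta-strategy, so it earns a positive payoff. Yet it loses to every newer opponent. Some old opponent must therefore keep a weight that is large compared with the remaining error. We call such an opponent an *anchor*. Anchors are essential, and a player's first anchor cannot come after an essential policy of the other player. Applying this to both players gives a critical draw.

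**Corollary 3.3.** (See Appendix A.2.)

1. *Suppose that $U=-U^\top$ and that a parallel run has $x_t=y_t$ for all $t$. Then an essential policy eventually appears, and the run terminates if and only if the first such policy is optimal.*
2. *For lexicographic runs with rational data, it is decidable whether some player is ever solved. Termination is therefore decidable for those runs that have unique responses or are symmetric as in part 1.*

### 3.2 Alternating URR Solver

Theorem 3.2 leaves open what happens after only one player is solved. The other player may then have many URR solutions, and poor choices among them can prolong the run forever (Section 4). Any fixed lexicographic rule prevents this in the absence of a critical draw.

**Theorem 3.4 (Finite Termination).** *Every lexicographic run without a critical draw terminates. In particular, alternating EPSRO with lexicographic tie-breaking reaches an exact Nash equilibrium after finitely many epochs, in every finite zero-sum game and from every initial policy.* (See Appendix A.3.)

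Alternation uses the same URR solver as before, and still stores one mixed policy per call. In some games, independent initialization already suffices.

**Corollary 3.5.** *Suppose that every action is used in some equilibrium. If $x_0$ and $y_0$ are drawn independently from densities on the simplices, then parallel lexicographic EPSRO terminates almost surely.* (See Appendix A.3.)

### 3.3 Time to Termination

The proofs above pass to infinite subsequences and give no explicit bound on the number of epochs. For the parallel schedule, no elementary bound exists. Define $\operatorname{tow}(1)=2$ and $\operatorname{tow}(L+1)=2^{\operatorname{tow}(L)}$.

**Theorem 3.6 (Tower Lower Bound).** *Let $N_1=8$ and $N_{j+1}=2^{N_j-3}N_j$. For every $L\ge1$ there is a symmetric zero-sum game with $18L+2$ actions and integer payoffs in $[-384,384]$ with the following property. For a suitable pure initial policy and lexicographic rule, shared by both players, parallel EPSRO terminates exactly at epoch*

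$$1+\sum_{j=1}^L(2N_j-1)\ \ge\ \operatorname{tow}(L).$$

(See Appendix A.4.)

The game consists of $L$ copies of one block, together with a first and a last action. When the URR value is $\delta$, a block occupies about $2/\delta$ epochs. During these epochs a small quantity carried by the mixed policies is halved at every second step. What remains of it sets the URR value for the next block.

For $L=3$, the game has 56 actions and the run lasts more than $2^{262}$ epochs. Double oracle needs at most 112 iterations on any game of this size.

## 4 Examples

We illustrate the results on rock-paper-scissors with payoffs $0,\pm1$. Policies are written in the order Rock, Paper, Scissors.

**Parallel Updates.** Start both players at $z_0=\text{Rock}$. This is a deadlock at epoch $0$. For $t\ge1$, both players add

$$z_t=(0,p_t,1-p_t),\qquad p_t=\tfrac12(1+3^{1-t}).$$

To see this, note that $z_{t+1}$ earns $3^{-t}$ against Rock and $p_s-p_{t+1}\ge3^{-t}$ against $z_s$ for $1\le s\le t$. The mixture $\frac13z_0+\frac23z_t$ concedes exactly $3^{-t}$ to Paper and Scissors, and less to Rock. Every URR solution therefore avoids Rock and earns the same against $z_0$ and $z_t$, which determines $z_{t+1}$. The NashConv is $2\cdot3^{-t}$ and never vanishes.

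**Alternating Updates.** From $y_0=\text{Rock}$, the run is

$$x_1=\text{Paper},\quad y_2=\text{Scissors},\quad x_3=(\tfrac23,\tfrac13,0),\quad y_4=(0,\tfrac23,\tfrac13).$$

Now $\frac13y_0+\frac16y_2+\frac12y_4$ is uniform. The next policy $x_5$ is uniform too, and the run terminates.

**Arbitrary Tie-breaking.** Use the alternating schedule with $y_0$ uniform, so that $\alpha_t=0$ throughout. The row player may choose $x_1=\text{Rock}$ and afterwards copy the latest column policy. Then $y_{2k}=z_k$ for $k\ge1$, and the row player is never solved. Theorem 3.4 thus needs some restriction on tie-breaking.

## 5 Related Work

Zinkevich, Bowling and Burch [4] introduced the URR step and bounded its running time by the range of skill. This is the length of the longest sequence of policies in which each beats all its predecessors by a given margin. Hansen, Miltersen and Sørensen [5] gave rigorous estimates of that quantity. Inequality (1) and the convergence statement in Lemma A.1 belong to this line of work. Zhou et al. [1] extended the step to learned policies and parallel training. Assos et al. [7] study a variant of double oracle in which the players enlarge their action sets alternately, and bound its time to accuracy $\epsilon$ by a threshold dimension. Alternation itself is therefore not new. Our contribution is that it makes the mixed-policy iteration exactly finite.

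Earlier exact guarantees use other expansion rules. Anytime double oracle [6] keeps the URR meta-strategy but adds a new pure best response. Global PSRO [9] inherits finite termination from a base PSRO procedure. Zhang and Sandholm [8] prove exponential lower bounds for double oracle in compactly represented games, some under adversarial tie-breaking. Theorem 3.6 concerns an explicitly listed matrix, where double oracle needs only linearly many iterations.

Our proofs use Hoffman's error bound [11] and the infinite form of the sunflower argument of Erdős and Rado [12]. The use of lexicographic rules to obtain finiteness is familiar from Gomory's cutting-plane method [13], although that proof depends on integrality.

## 6 Conclusions

With unique responses, exact EPSRO terminates unless it is deadlocked. Alternating lexicographic updates always terminate, while terminating parallel runs can be non-elementarily long.

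These results concern exact URR solutions and exact equilibria. They do not address reinforcement learning error, and the tower bound does not apply at a fixed accuracy. One case of parallel lexicographic play remains unclassified: responses are not unique, and exactly one policy in a critical draw is already optimal. We also leave open whether the tower bound holds with unique responses or under alternation.

## Appendix A: Proofs

### A.1 Anchors

We let Algorithm 1 continue indefinitely, even after termination. Every lemma in this subsection also holds with the players exchanged. Constants in $O(\cdot)$ may depend on the game, the run and fixed indices, but not on $t$.

**Lemma A.1.** *In every run, $\alpha_t\to0$ and $\beta_t\to0$.*

*Proof.* Let $\alpha_\infty,\beta_\infty\ge0$ be the limits. For $s<r<t$ with $s,t\in I$ and $r\in J$, inequality (1) gives

$$(x_t-x_s)^\top Uy_r\ge\alpha_\infty+\beta_\infty.$$

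Choose a convergent subsequence of the row policies, with an element of $J$ strictly between any two of its indices. Along this subsequence the left side tends to $0$. ∎

For the rest of this subsection, **assume that $\alpha_t>0$ for all $t$**. For each $t\ge1$, fix a column meta-strategy $\sigma_t$ whose support $S_t$ has at most $m+1$ elements. One exists by Carathéodory's theorem, applied to the vectors $Uy_s\in\mathbb R^m$.

Call $s\in J$ *light* if $\sigma_t(s)=O(\alpha_t)$, and an *anchor* otherwise.

**Lemma A.2.** *There is an anchor.*

*Proof.* There are finitely many possible supports. Hence there is an infinite set $H$ of epochs $t\ge1$ such that $t+1\in I$ and all the policies $x_{t+1}$ have the same support.

For $t\in H$, the pair $(x_{t+1},\sigma_t)$ is an equilibrium of a URR game of value $\alpha_t$. Every action in the common support thus earns $\alpha_t$ against $\sigma_t$, and every policy used by $\sigma_t$ concedes exactly $\alpha_t$ to $x_{t+1}$. For all $r,t\in H$ it follows that

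$$u(x_{r+1},\sigma_t)=\alpha_t,\qquad u(x_{r+1},y_s)=\alpha_r\quad(s\in S_r).\tag{2}$$

Among the sets contained in $S_t$ for infinitely many $t\in H$, choose one of maximum size and call it $R$. This is possible because the empty set qualifies and sizes are at most $m+1$. Keep in $H$ only those $t$ with $R\subseteq S_t$. By maximality, each index outside $R$ belongs to $S_t$ for only finitely many $t\in H$.

Fix $r\in H$. For all large $t\in H$, every $s\in S_t\setminus R$ exceeds $r+1$, so $u(x_{r+1},y_s)\le0$ by (1). Since $R\subseteq S_r$, equation (2) gives

$$\alpha_t=u(x_{r+1},\sigma_t)\le\sigma_t(R)\,\alpha_r .$$

Thus $\liminf_{t\in H}\sigma_t(R)/\alpha_t\ge1/\alpha_r$ for every $r\in H$. By Lemma A.1 this lower limit is infinite. The finite set $R$ therefore contains an anchor. ∎

**Lemma A.3.** *Let $b$ be the smallest anchor.*

- *(a) The policy $y_b$ is essential.*
- *(b) If $a\in I$, $a\le b$ and $x_a$ is essential, then $u(x_a,y_b)\ge0$.*
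- *(c) If the run is lexicographic, then $b=0$ or $\beta_{b-1}>0$.*

*Proof.* The finitely many indices below $b$ are light, so

$$\sum_{s<b}\sigma_t(s)=O(\alpha_t).\tag{3}$$

(a) Every $u(x^*,y_s)$ is nonnegative. Hence $\sigma_t(b)\,u(x^*,y_b)\le u(x^*,\sigma_t)\le\alpha_t$. Since $b$ is not light, $u(x^*,y_b)=0$, and (E1) applies.

(b) Choose $\eta>0$ with $\eta x_a\le x^*$ coordinatewise. The vector $x^*-\eta x_a$ is nonnegative with total mass at most $1$, and every entry of $U\sigma_t$ is at most $\alpha_t$. Therefore

$$0\le u(x^*,\sigma_t)\le\alpha_t+\eta\sum_s\sigma_t(s)\,u(x_a,y_s).$$

The terms with $s<b$ total $O(\alpha_t)$ by (3). Those with $s>b$ are nonpositive by (1). If $u(x_a,y_b)$ were negative, we would obtain $\sigma_t(b)=O(\alpha_t)$, a contradiction.

(c) Suppose that $b\ge1$ and $\beta_{b-1}=0$. For $s\in J$ with $s\ge b$, the policy $y_s$ is then the lexicographic maximum of the set of policies

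$$K_s=\{y:\ u(x,y)\le0\text{ for all }x\in X_{s-1}\}.$$

These sets decrease with $s$ and contain the set $Y^*$ of optimal column policies. Let $\bar y$ be the lexicographic maximum of $Y^*$. Then $y_b\succeq y_s\succeq\bar y$ in the lexicographic order. Also $y_b\ne\bar y$, because $\alpha_b>0$.

Let $k$ be the first index with $c_k(y_b)\ne c_k(\bar y)$. For all $s\in J$ with $s\ge b$,

$$c_i(y_s)=c_i(\bar y)\quad(i<k),\qquad c_k(y_s)\ge c_k(\bar y),\tag{4}$$

and the last inequality is strict for $s=b$.

Consider the polytope

$$F=\{y\in Y^*:\ c_i(y)=c_i(\bar y)\text{ for all }i<k\}.$$

It contains $\bar y$, and $c_k\le c_k(\bar y)$ holds on it. The policy $\sigma_t$ lies in the simplex and violates $Uy\le0$ by at most $\alpha_t$. By (3) and (4), it violates the remaining constraints of $F$ by $O(\alpha_t)$.

Hoffman's bound [11] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. So $\sigma_t$ is within $O(\alpha_t)$ of $F$, and

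$$\sum_s\sigma_t(s)\bigl(c_k(y_s)-c_k(\bar y)\bigr)\le O(\alpha_t).$$

The terms with $s<b$ total $O(\alpha_t)$, and those with $s>b$ are nonnegative. The coefficient of $\sigma_t(b)$ is a positive constant. Hence $b$ is light, a contradiction. ∎

### A.2 A Proof of Theorem 3.2

*Part 1.* Suppose that the run is deadlocked at epoch $a$, and let $T$ be the first epoch at which some player is solved. By symmetry, assume $\alpha_T=0$.

A column meta-strategy $\sigma$ at epoch $T$ is optimal. By (E2) it is essential, so every policy it uses is essential and has index in $[a,T]$. Again by (E2), $u(x_a,\sigma)=0$. However, $u(x_a,y_a)=0$, while

$$u(x_a,y_s)\le-\beta_{s-1}<0\qquad(a<s\le T).$$

So $\sigma$ uses only $y_a$. This makes $y_a$ optimal, contrary to deadlock.

*Part 2.* Suppose that $\alpha_t>0$ and $\beta_t>0$ for all $t$. By Lemma A.2, there are a smallest column anchor $b$ and a smallest row anchor $a$. Both $y_b$ and $x_a$ are essential, by Lemma A.3(a).

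A row policy from an epoch before $b$ earns at most $-\beta_{b-1}<0$ against $y_b$. By Lemma A.3(b) it is not essential, so $a\ge b$. Likewise, no column policy before epoch $a$ is essential, so $b\ge a$.

Thus $a=b$, and no earlier policy is essential. Lemma A.3(b) and its mirror image give $u(x_a,y_a)\ge0$ and $u(x_a,y_a)\le0$. Neither policy is optimal, since neither player is solved. The run is therefore deadlocked.

*Unique responses.* Suppose that the run is not deadlocked. By Part 2 we may assume $\alpha_T=0$ for some $T$. From then on, $x^*$ solves the row player's URR problem. If the run has not terminated before the next row update, uniqueness forces that update to add $x^*$. Both players are then solved. ∎

**Proof of Corollary 3.3.** In a symmetric run, $\alpha_t=\beta_t$. If no essential policy appeared, there would be no deadlock, so some meta-strategy would become optimal. By (E2) it would use essential policies, a contradiction. The first essential policy draws with itself and so gives a critical draw. If it is optimal, the run terminates. Otherwise the run is deadlocked.

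For part 2, linear programming computes the value, the actions used in equilibria, and every policy of the run exactly. Simulate the run until a player is solved or a deadlock is observed. By Theorem 3.2, exactly one of these events occurs. In the two special cases, one player being solved implies termination. ∎

### A.3 A Proof of Theorem 3.4

We show that a lexicographic run that does not terminate has a critical draw. By monotonicity and symmetry, assume $\alpha_t>0$ for all $t$. If also $\beta_t>0$ for all $t$, Theorem 3.2 gives a critical draw. So suppose that $\beta_T=0$ for some $T$.

Let $b$ be the smallest column anchor. By Lemma A.3(c) and (1), every row policy before epoch $b$ has negative payoff against $y_b$. By Lemma A.3(b), none of them is essential.

A row meta-strategy $\tau$ at epoch $T$ is optimal. By (E2), it uses only essential policies, all of index at least $b$. It also draws with the essential policy $y_b$. Each row policy after epoch $b$ has positive payoff against $y_b$, by (1). An essential row policy of epoch $b$ has nonnegative payoff, by Lemma A.3(b). Hence $b\in I$ and $\tau$ uses only $x_b$.

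It follows that $x_b$ is optimal and draws with $y_b$. It has positive payoff against every earlier column policy, so (E2) shows that none of those is essential. This is a critical draw at $b$.

Under the alternating schedule $I\cap J$ is empty, so no critical draw can occur. ∎

**Proof of Corollary 3.5.** All policies are essential, so a critical draw requires $u(x_0,y_0)=0$. If $U=0$, the run terminates at once. Otherwise $u$ is a nonzero polynomial on the product of the simplices, and its zero set has measure zero. Theorem 3.4 applies outside that set. ∎

### A.4 A Proof of Theorem 3.6

**The Block.** An action of the block is a triple $(\mu,h,\lambda)$, consisting of a *mode* $\mu\in\mathbb Z_6$, a *height* $h$ and a *signal* $\lambda$. Each mode has three actions:

$$(h,\lambda)\in\{(0,0),(1,0),(\tfrac13,\tfrac13)\}\ \ (\mu\text{ even}),\qquad (h,\lambda)\in\{(0,0),(1,0),(\tfrac14,\tfrac14)\}\ \ (\mu\text{ odd}).$$

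A policy that uses only one mode is determined by that mode, its mean height and its mean signal. We write it as $(\mu,h,\lambda)$ too. Such a policy exists exactly when

$$0\le\lambda\le\min\{h,\tfrac{1-h}2\}\ \ (\mu\text{ even}),\qquad 0\le\lambda\le\min\{h,\tfrac{1-h}3\}\ \ (\mu\text{ odd}).\tag{5}$$

Define $E(\mu,\mu')$ by the following table.

| $\mu'-\mu \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\mu$ even | 0 | 1 | 1/4 | 0 | 1/2 | 0 |
| $\mu$ odd | 0 | 1 | 1 | 0 | 1 | 0 |

The *handicap* of $(\mu,h,\lambda)$ against mode $\mu'$ is $h+E(\mu,\mu')\lambda$. A player's payoff is the opponent's handicap minus its own. This defines a skew-symmetric matrix, and by bilinearity the same formula holds for single-mode policies.

For a general policy $x$ in the block, let $p_\mu$ be the probability of mode $\mu$. Let $h$ and $\lambda$ be the mean height and signal, and let $\lambda_\mu$ be the contribution of mode $\mu$ to $\lambda$. Then

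$$u\bigl(x,(\nu,h',\lambda')\bigr)=h'+\lambda'\sum_\mu p_\mu E(\nu,\mu)-h-\sum_\mu E(\mu,\nu)\lambda_\mu.\tag{6}$$

The lexicographic rule maximizes $h$, then $\lambda$, then $p_0$, and then the coordinates in any order.

**The Run Inside a Block.** Fix an integer $N\ge8$. Put $\delta=1/N$, $g_k=1-k\delta$ and $\varepsilon_k=2^{-k}\delta$. For $1\le k\le N-1$, define

$$Z=(0,1,0),\qquad P_k=(2k-2,\ g_k,\ \varepsilon_k),\qquad Q_k=(2k-1,\ g_{k+1}+\varepsilon_k,\ \delta-\varepsilon_k),$$

with one exception: the signal of $Q_{N-1}$ is $\varepsilon_{N-1}$, which equals its height.

These triples satisfy (5). For $P_k$, use $\varepsilon_k\le\delta/2$ and $\delta\le g_k\le1-\delta$. For $Q_k$ with $k\le N-2$, the height is at least $\delta$, and the other upper bound reduces to $2-2^{1-k}\le k$. For $Q_{N-1}$, use $\varepsilon_{N-1}\le1/4$.

**Lemma A.4.** *Each term of the sequence $Z,P_1,Q_1,\dots,P_{N-1},Q_{N-1}$ is the lexicographic maximum among the policies of the block that earn at least $\delta$ against all earlier terms.*

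*Proof.* We first check that each term earns at least $\delta$ against its predecessors. The table lists the closest pairs.

| Later | Earlier | Handicap of the earlier | Handicap of the later |
|---|---|---|---|
| $P_1$ | $Z$ | $1$ | $g_1$ |
| $Q_k$ | $P_k$ | $g_k+\varepsilon_k$ | $g_{k+1}+\varepsilon_k$ |
| $P_{k+1}$ | $Q_k$ | $g_k$ | $g_{k+1}$ |
| $P_{k+1}$ | $P_k$ | $g_k+\varepsilon_k/4$ | $g_{k+1}+\varepsilon_{k+1}/2$ |
| $Q_{k+1}$ | $Q_k$ | $g_k$ | at most $g_{k+1}$ |

Each difference is at least $\delta$.

Against any mode, $Z$ has handicap $1$. The handicap of $P_k$ lies in $[g_k,g_k+\varepsilon_k]$, and that of $Q_k$ lies in $[g_{k+1}+\varepsilon_k,g_k]$. These bounds give a difference of at least $\delta$ for all remaining pairs:

- $Q_j$ against $Z$, and $P_j$ against $Z$ for $j\ge2$;
- $Q_j$ against $P_k$ for $j\ge k+1$;
- $P_j$ against $P_k$ or $Q_k$, and $Q_j$ against $Q_k$, for $j\ge k+2$.

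We now prove maximality by applying (6) to an arbitrary feasible policy.

*The term $Z$.* The largest height is $1$, which forces signal $0$. Maximizing $p_0$ then selects $Z$.

*The term $P_1$.* The constraint from $Z$ gives $h\le g_1$. Every policy of the block satisfies $\lambda\le(1-h)/2$, so $\lambda\le\varepsilon_1$ when $h=g_1$. The policy $P_1$ attains both bounds, and it is the only such policy with $p_0=1$.

*The term $Q_k$.* The constraint from $P_k$ gives $h\le g_{k+1}+\varepsilon_k$. The even row of $E$ has a unique maximum, so equality forces $p_{2k-1}=1$. At this height and mode, the signal of $Q_k$ is the largest possible:

- For $k=1$, condition (5) gives $\lambda\le(1-h)/3=\delta-\varepsilon_1$.
- For $2\le k\le N-2$, the constraint from $Q_{k-1}$ is $g_{k-1}-h-\lambda\ge\delta$, which gives $\lambda\le\delta-\varepsilon_k$.
- For $k=N-1$, condition (5) gives $\lambda\le h=\varepsilon_{N-1}$.

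*The term $P_{k+1}$, for $1\le k\le N-2$.* Let $\nu=2k-1$. The constraint from $Q_k$ gives $h\le g_{k+1}$. Equality forces all probability onto the modes $\nu+1,\nu+2,\nu+4$. It also forces $\lambda_{\nu+2}=\lambda_{\nu+4}=0$, because $E(\nu+2,\nu)=E(\nu+4,\nu)=1$. The constraint from $P_k$ now reads

$$\delta+\tfrac14\varepsilon_k\,p_{\nu+1}-\tfrac12\lambda\ge\delta .$$

Hence $\lambda\le\varepsilon_{k+1}$, with equality only if $p_{\nu+1}=1$. This selects $P_{k+1}$. ∎

**The Full Game.** Take blocks $B_0,B_1,\dots,B_{L+1}$, where $B_1,\dots,B_L$ are copies of the block above. The block $B_0$ is a single action of height $1/32$, and $B_{L+1}$ is a single action of height $0$. Each of these two actions has mode $0$ and signal $0$, and draws with itself. For actions $e\in B_j$ and $f\in B_i$ with $j>i$, set

$$u(e,f)=-u(f,e)=\begin{cases}4h(f),&j=i+1,\\ h(f),&j\ge i+2.\end{cases}$$

There are $18L+2$ actions. All payoffs are multiples of $1/96$ in $[-4,4]$. Multiplying by $96$ gives the stated integer payoffs without changing the run, so we work with the unscaled game.

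Both players start from the action in $B_0$ and use the lexicographic rule above, with $h$, $\lambda$ and $p_0$ computed over all blocks. Their policy sets therefore coincide at every epoch.

Put $\delta_j=1/N_j$. Let stage $0$ consist of the initial policy, and let stage $L+1$ consist of the action in $B_{L+1}$. For $1\le j\le L$, let stage $j$ be the sequence of Lemma A.4 in $B_j$, with $N=N_j$.

For $0\le j\le L$, write $W_j$ for the last policy of stage $j$. It has the smallest height in its stage, and

$$h(W_j)=\delta_{j+1}/4 .$$

For $j=0$ this is the choice of height $1/32$. For $j\ge1$ it follows from $h(W_j)=2^{1-N_j}\delta_j$.

We claim that the run lists the stages in order. Suppose that it has produced stages $0,\dots,j-1$, where $1\le j\le L+1$. Two facts then hold.

1. Every action in $B_j$ earns exactly $\delta_j$ against $W_{j-1}$, and at least $\delta_j$ against every policy of the completed stages. For stage $j-1$, this holds because $W_{j-1}$ has the smallest height. For a stage $i\le j-2$, the payoff is at least $\delta_{i+1}/4\ge\delta_{j-1}/4\ge\delta_j$.
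2. Every action outside $B_j$ earns less than $\delta_j$ against $W_{j-1}$. Blocks below $B_{j-1}$ earn at most $0$. The block $B_{j-1}$ earns at most $h(W_{j-1})+\lambda(W_{j-1})\le\delta_j/2$. Blocks above $B_j$ earn $\delta_j/4$.

Suppose also that a proper initial part of stage $j$, possibly empty, has been produced. Consider the policies in $B_j$ that earn at least $\delta_j$ against this part. They include the next term of the stage. By the two facts, the URR value is $\delta_j$ and these policies are exactly its maximizers. For $j\le L$, Lemma A.4 shows that the rule selects the next term. For $j=L+1$ there is only one candidate. This proves the claim.

The URR value stays positive until the action in $B_{L+1}$ is added. That action has nonnegative payoff against every action, so it is optimal, and the run terminates when it appears. Stage $j$ has $2N_j-1$ terms for $1\le j\le L$, which gives the stated epoch. Finally, $N_j\ge8$ implies $N_{j+1}\ge2^{N_j}$, so $N_L\ge\operatorname{tow}(L)$. ∎
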